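\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tb}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lu}{L^{\mathrm{u}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A Square-Root Law for the Minimum Sum-Coherence\\ of Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zahedi, Pezeshki, and Chong showed that, among uniform tight frames, the average signal-to-noise ratio (SNR) for detecting $2$-sparse signals is maximized by minimizing the sum-coherence. They left the minimum open. For $N\ge 2m$ vectors of squared norm $m/N$ in dimension $m$, the known lower bound is $(N-m)/2$, and it is attained when $m$ divides $N$. Let $d$ be the distance from $N$ to the nearest multiple of $m$. We prove that the minimum exceeds this bound by an amount of order $\sqrt{md}$, with absolute constants, over both the real and the complex field. We also show that the excess is $\sqrt{2md}+O(m^{1/3}d^{2/3})$, which identifies the sharp constant as $d/m\to0$. The same law governs the best average SNR over all tight frames, uniform or not. The upper bound comes from an explicit real construction on a tree. For real frames in dimension two we solve both problems exactly, and find that uniformity strictly lowers the best average SNR for every odd $N\ge5$.
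\end{abstract}

\section{Introduction}

A compressive detector decides whether a sparse signal of dimension $N$ is present by looking at $m<N$ linear measurements. Zahedi, Pezeshki, and Chong \cite{ZPC} asked which measurement matrices with orthonormal rows give the largest SNR. The columns of such a matrix form a tight frame. When the support of the signal is random, every tight frame is optimal at sparsity level one. At level two, they restricted attention to uniform (equal-norm) tight frames and reduced the design to minimizing the \emph{sum-coherence}, the sum of the absolute inner products of all pairs of columns. They recorded this minimization as open, and did not solve the design problem without uniformity. The same two problems arise in the work of Bodmann and Paulsen on the average error caused by two erasures \cite[Section 3]{BP}.

The case where $m$ divides $N$ is understood: a repeated orthonormal basis has minimum sum-coherence (see \cite{EO} and \cite[Example 3.9]{BP}). For general $N\ge2m$, the best lower bound we know of is $(N-m)/2$, which appears in the proof of Proposition 2.3 of Cahill and Casazza \cite{CC}.\footnote{Lemma 1 of \cite{ZPC} states bounds in terms of the coherence. For a repeated basis with $N>2m>2$, its lower bound exceeds its upper bound, so we do not use it for comparison.} Related work minimizes the same sum over unit vectors that need not form a tight frame. The general bound of Glazyrin and Park \cite[Theorem 3.1]{GP} gives $m(N-m)/N$ in our normalization. Their sharp planar bound \cite[Theorem 4.2]{GP} (see also \cite{BA}) gives $(N-2)/2+1/(2N)$ for odd $N$, but the configuration that attains it is not tight. On the constructive side, Spectral Tetris \cite{ST} produces uniform tight frames with optimally sparse frame matrices \cite{OSF}, and hence with many orthogonal pairs.

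These results do not tell us how much tightness costs when $m$ does not divide $N$. Does the cost remain bounded when a single vector is added to a repeated basis? Is Spectral Tetris close to optimal? Can unequal norms help? We address these questions here, and state the answers in the next section.

\section{Problem Statement and Main Contributions}\label{sec:main}

A \emph{tight frame} is an $(m\times N)$ real or complex matrix $\C$ with $\C\C^H=\I$. Its columns are $\tb c_1,\dots,\tb c_N$, and it is \emph{uniform} if $\|\tb c_i\|^2=m/N$ for all $i$. Let $\C_{\{i,j\}}$ consist of columns $i$ and $j$. Up to a fixed factor, the average SNR of \cite{ZPC} at sparsity level two is $J(\C)$ below, and the sum-coherence is $S(\C)$:
\[
J(\C)=\binom N2^{-1}\sum_{i<j}\lambda_{\min}\big(\C_{\{i,j\}}^H\C_{\{i,j\}}\big),
\qquad
S(\C)=\sum_{i<j}|\langle\tb c_i,\tb c_j\rangle| .
\]
The two eigenvalues of $\C_{\{i,j\}}^H\C_{\{i,j\}}$ differ by
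\[
f_{ij}=\sqrt{(\|\tb c_i\|^2-\|\tb c_j\|^2)^2+4|\langle\tb c_i,\tb c_j\rangle|^2}.
\]
We define the \emph{loss} of $\C$ as $L(\C)=\sum_{i<j}f_{ij}-(N-m)$. Then
\begin{equation}\label{eq:JS}
J(\C)=\frac{m-1}{N-1}-\frac{L(\C)}{N(N-1)},
\qquad\text{and}\qquad
S(\C)=\frac{N-m+L(\C)}2\quad\text{if $\C$ is uniform.}
\end{equation}
Let $L^*(m,N)$ be the least loss of a tight frame, and $\Lu(m,N)$ the least loss of a uniform tight frame. Finding these values amounts to finding the optimal values of problems $(\mathrm F_2)$ and $(\mathrm F_2')$ of \cite{ZPC}, respectively. Statements hold over either field unless we say otherwise.

The Gram matrix $P=\C^H\C$ is a projection of rank $m$. Replacing it by $\I-P$ preserves uniformity and every $f_{ij}$, and replaces $m$ by $N-m$. It therefore suffices to treat $N\ge2m$. Let $r$ be the integer nearest to $N/m$ (the smaller one in a tie), and put
\[
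\alpha=\frac mN,\qquad \rho=\frac Nm=r+\eta\tau,\qquad \eta\in\{1,-1\},\qquad 0\le\tau\le\frac12,\qquad d=m\tau .
\]
Thus $d$ is the distance from $N$ to the nearest multiple of $m$. All constants implied by $O(\cdot)$ are absolute.

\emph{General dimension.} We show (see Section \ref{sec:gen}) that for all $N\ge2m$,
\begin{gather}
\Lu\ge\tfrac14\sqrt{d(m-d)},\qquad L^*\ge\tfrac1{200}\sqrt{md},\label{eq:main1}\\
2\sqrt{2md}-O(m^{1/3}d^{2/3})\le L^*\le\Lu\le2\sqrt{2md}+O(m^{1/3}d^{2/3}).\label{eq:main2}
\end{gather}
So both losses have order $\sqrt{md}$ for all $N\geq 2m$, and both are asymptotic to $2\sqrt{2md}$ whenever $d\ge1$ and $d/m\to0$. For example, if $N=rm+1$ with $r\ge2$, the minimum sum-coherence is
\[
\frac{N-m}2+\sqrt{2m}+O(m^{1/3}),
\]
uniformly in $r$. For fixed $r$, the excess of Spectral Tetris is at least of order $m$ (see Remark 2).

\emph{Dimension two.} We show (see Section \ref{sec:plane}) that for odd $N\ge3$,
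\[
L^*(2,N)=1,\qquad\text{and over the reals}\qquad \Lu(2,N)=\frac{3+2(\sqrt3-1)(N-3)}N .
\]
The real uniform optimizer is unique up to symmetry.

The lower bounds come from an integer obstruction: a cluster of nearly parallel columns has integer size, whereas tightness asks for size $\rho$. This is a relative of the obstruction in Kadison's Pythagorean theorem \cite{Kad}. Paatur \cite{Paa} recently used quantized cluster masses to find a divisibility gap for a different objective, the expected Gaussian maximum, with constants that depend on the dimension. To obtain a sharp constant that does not depend on $m$ or $N$, we regard the surplus of each cluster as a flow to other clusters. The cubic expression for this flow is modeled on the index formulas for projections in \cite{ASS,Kit}. No result from these papers is needed in the proofs.

\section{The Loss of a Tight Frame}

Write $\tb c_i=\sqrt{a_i}\,\tb x_i$, where $a_i\geq0$ and $\tb x_i$ is a unit vector (arbitrary if $a_i=0$). Let
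\[
\gamma_{ij}=|\langle\tb x_i,\tb x_j\rangle|,\qquad \sigma_{ij}=\sqrt{1-\gamma_{ij}^2},\qquad g(t)=t(1-t).
\]
Tightness gives $\sum_ia_i=m$ and $\sum_ja_j\gamma_{ij}^2=1$ for each $i$. A sum over $i,j$ includes all ordered pairs.

\begin{lem}\label{lem:loss}
The loss $L$ of any tight frame satisfies
\[
L\ge\sum_{i,j}a_j\,g(\gamma_{ij})\qquad\text{and}\qquad L\ge\sum_{i<j}\sigma_{ij}^2|a_i-a_j| .
\]
\end{lem}

\begin{proof}
We have $\sum_{i<j}\gamma_{ij}^2(a_i+a_j)=\sum_i(1-a_i)=N-m$. Therefore
\[
L=\sum_{i<j}\big(f_{ij}-\gamma_{ij}^2(a_i+a_j)\big),\qquad
f_{ij}^2=\gamma_{ij}^2(a_i+a_j)^2+\sigma_{ij}^2(a_i-a_j)^2 .
\]
The first inequality follows from $f_{ij}\ge\gamma_{ij}(a_i+a_j)$. The second follows from $f_{ij}\ge\gamma_{ij}^2(a_i+a_j)+\sigma_{ij}^2|a_i-a_j|$, which is Jensen's inequality.
\end{proof}

In particular, $L\ge0$. A repeated orthonormal basis has zero loss, so \eqref{eq:main1} and \eqref{eq:main2} hold when $d=0$. From now on we assume $d\ge1$.

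\section{Solution in Dimension Two}\label{sec:plane}

Let $m=2$ and let $N\ge3$ be odd. The traceless Hermitian $(2\times2)$ matrices form a Euclidean space, with norm $|\cdot|$ given by the largest eigenvalue. The elements $v_i=2\tb c_i\tb c_i^H-a_i\I$ of this space satisfy
\[
|v_i|=a_i,\qquad\sum_iv_i=0,\qquad f_{ij}=|v_i+v_j| .
\]

\subsection{Arbitrary Tight Frames}

\begin{thm}\label{thm:planeall}
For odd $N\ge3$, we have $L^*(2,N)=1$.
\end{thm}

\begin{proof}
We use the classical reduction of a Euclidean norm inequality to dimension one. Let $t_1,\dots,t_N$ be real numbers with sum zero, of which $p$ are nonnegative and $q$ are negative. Each of the two groups has total modulus $M=\frac12\sum_i|t_i|$. Summing over pairs within each group, and applying the triangle inequality to the mixed pairs, gives
\[
\sum_{i<j}|t_i+t_j|\ge(p-1)M+(q-1)M+|q-p|M\ge(N-1)M,
\]
since $p\ne q$. Apply this to the components of the $v_i$ along a direction, and average over all directions. We get $\sum_{i<j}f_{ij}\ge N-1$, that is, $L\ge1$.

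For $N=2k+1$, take $k$ columns equal to $(1,0)^T/\sqrt k$ and $k+1$ columns equal to $(0,1)^T/\sqrt{k+1}$. This tight frame has loss $k(k+1)\big(\frac1k-\frac1{k+1}\big)=1$.
\end{proof}

\subsection{Real Uniform Tight Frames}

Suppose that $\C$ is real and uniform, and that $\tb c_j$ has polar angle $\phi_j/2$. Put $z_j=e^{\ii\phi_j}$. Tightness is equivalent to $\sum_jz_j=0$, and we call such a list of points on the unit circle \emph{balanced}. The loss is
\begin{equation}\label{eq:H}
L=\frac2NH-(N-2),\qquad H=\sum_{i<j}|z_i+z_j| .
\end{equation}
For odd $n\geq3$, let $Z_n$ be the balanced list consisting of the three cube roots of unity and $(n-3)/2$ copies of the pair $\{1,-1\}$. We need two lemmas.

\begin{lem}\label{lem:odd}
If $z_1,\dots,z_n$ is balanced and $n$ is odd, then $\sum_j|\re z_j|\le n-1$ and
\[
\sum_j\big(|1+z_j|+|1-z_j|\big)\ge2n+2(\sqrt3-1).
\]
Equality holds in the second inequality exactly when the list is $\pm Z_n$, up to order.
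\end{lem}

\begin{proof}
The positive and the negative real parts have the same total modulus, and one of these groups has at most $(n-1)/2$ members. This proves the first claim.

Let $Y$ be the sum of the positive imaginary parts. The negative ones sum to $-Y$. The function $1-\sqrt{1-y^2}$ is superadditive on $[0,1]$. If $Y<\sqrt3/2$, we would get
\[
1\le\sum_j(1-|\re z_j|)\le2\big(1-\sqrt{1-Y^2}\big)<1 .
\]
So $Y\ge\sqrt3/2$. Now $|1+z_j|+|1-z_j|=2+2\psi(|\im z_j|)$, where $\psi(y)=\sqrt{1+y}-1$ is increasing and strictly subadditive for $y>0$. Hence
\[
\sum_j\psi(|\im z_j|)\ge2\psi(Y)\ge2\psi(\sqrt3/2)=\sqrt3-1 .
\]
Equality holds exactly when there are two nonreal points and their imaginary parts are $\pm\sqrt3/2$. The other points are then $\pm1$ and have an odd sum. So the two nonreal points have the same real part, and the list is $\pm Z_n$.
\end{proof}

\begin{lem}\label{lem:anti}
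For odd $N\ge5$, every balanced list that minimizes $H$ contains a pair with $z_i=-z_j$.
\end{lem}

\noindent{\em Proof.} See Appendix A.

\medskip
We can now remove one orthogonal pair of columns at a time. A similar induction, without the tightness constraint, is used in \cite[Theorem 4.2]{GP}.

\begin{thm}\label{thm:plane}
For odd $N\ge3$, over the reals,
\[
\Lu(2,N)=\frac{3+2(\sqrt3-1)(N-3)}N .
\]
Up to an orthogonal transformation and the order and signs of the columns, the only optimizer is $\sqrt{2/N}$ times the frame with $(N-1)/2$ copies of $(1,0)^T$, $(N-3)/2$ copies of $(0,1)^T$, and the two vectors $(1/2,\pm\sqrt3/2)^T$.
\end{thm}

\begin{proof}
Let $H_N$ be the minimum of $H$. We show by induction that $Z_N$ is the only minimizer, up to rotation and order. A balanced list of three points is an equilateral triangle, so this holds for $N=3$, with $H_3=3$.

For $N\ge5$, Lemma \ref{lem:anti} lets us rotate a minimizer so that it contains $1$ and $-1$. The remaining $N-2$ points are balanced. Lemma \ref{lem:odd} gives
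\[
H_N\ge H_{N-2}+2(N-2)+2(\sqrt3-1).
\]
The list $Z_N$ attains this bound. So equality holds, and Lemma \ref{lem:odd} shows that the remaining points are $\pm Z_{N-2}$. Solving the recursion gives
\[
H_N=\tfrac12N(N-2)+\tfrac32+(\sqrt3-1)(N-3),
\]
and the theorem follows from \eqref{eq:H}.
\end{proof}

\textit{Remark 1:} For odd $N\ge5$, the value in Theorem \ref{thm:plane} is larger than $1$, and it tends to $2(\sqrt3-1)\approx1.464$. Thus, in the real setting of \cite{ZPC}, problems $(\mathrm F_2)$ and $(\mathrm F_2')$ have different optimal values for all these $N$.

\section{Solution in General Dimension}\label{sec:gen}

We first construct frames of small loss. We then prove a lower bound of the same order, and finally match the constant.

\subsection{A Construction on a Tree}

\begin{thm}\label{thm:upper}
For all $N\ge2m$, there is a real uniform tight frame with $L\le2\sqrt{2md}+O(m^{1/3}d^{2/3})$.
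\end{thm}

\begin{proof}
We construct a real projection $P$ of rank $m$ with constant diagonal $\alpha$. Any such $P$ is the Gram matrix of a uniform tight frame, whose loss is $\sum_{i,j}|P_{ij}|-N$.

\emph{The tree.} Let $D=\lfloor\tau^{-1/3}\rfloor\geq1$. The nodes are $1,\dots,m$, and the root is $m$. A node $j<m$ has level $0$ if $D\nmid j$, level $2$ if $D^2\mid j$, and level $1$ otherwise. The parent of a node of level $0$ is the next larger multiple of $D$. The parent of a node of level $1$ or $2$ is the next larger multiple of $D^2$. If this multiple exceeds $m$, the parent is the root. We write $k\to j$ when $k$ is a child of $j$.

Nodes of level $0$ are leaves, and each node of level $1$ has $D-1$ children, all of them leaves. Every other node has at most $D-1$ children of level $0$, at most $D-1$ of level $1$, and at most one of level $2$.

Let $\theta_j$ be the fractional part of $\tau$ times the size of the subtree rooted at $j$. It equals $\tau$ at level $0$, $D\tau$ at level $1$, and $0$ at the root. Put
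\[
\Theta_j=\sum_{k\to j}\theta_k,\qquad\kappa_j=\tau+\Theta_j-\theta_j .
\]
The number $\kappa_j$ is an integer, and $0<\tau+\Theta_j<D^2\tau+1<2$. Hence $\kappa_j\in\{0,1\}$. Moreover, $\kappa_j=0$ at levels $0$ and $1$, and $\sum_j\kappa_j=d$.

\emph{The projection.} Split the $N$ coordinates into blocks of sizes $N_j=r+\eta\kappa_j$. Each size is at least $2$, since $r\ge3$ when $\eta=-1$. Let $\delta_j=\theta_j$ if $\eta=-1$, and $\delta_j=\Theta_j$ if $\eta=1$. On block $j$, define the orthogonal vectors
\[
\tb p_j=\sqrt\alpha\,\Big(\sqrt{1-\delta_j/2},\sqrt{1-\delta_j/2},1,\dots,1\Big)^T,\qquad
\tb e_j=\tfrac1{\sqrt2}(1,-1,0,\dots,0)^T,
\]
and extend them by zero. The block $Q_j=\tb p_j\tb p_j^T+\alpha\delta_j\tb e_j\tb e_j^T$ has constant diagonal $\alpha$, and $\|\tb p_j\|^2=\alpha(N_j-\delta_j)$.

If $\eta=-1$, let
\[
\tb y_j=\tb p_j+\sum_{k\to j}\sqrt{\alpha\theta_k}\,\tb e_k,\qquad P=\sum_j\tb y_j\tb y_j^T .
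\]
Here $\|\tb y_j\|^2=\alpha(r-\kappa_j-\theta_j+\Theta_j)=1$.

If $\eta=1$, then $\|\tb p_j\|^2=1-\alpha\theta_j$ and $\alpha\Theta_j<1$. With $\hat{\tb p}_j=\tb p_j/\|\tb p_j\|$, let
\[
\tb y_j=\sqrt{1-\alpha\Theta_j}\,\tb e_j+\sum_{k\to j}\sqrt{\alpha\theta_k}\,\hat{\tb p}_k,\qquad
P=\sum_j\big(\tb e_j\tb e_j^T+\hat{\tb p}_j\hat{\tb p}_j^T-\tb y_j\tb y_j^T\big).
\]

In both cases the $\tb y_j$ are unit vectors built from disjoint subsets of the orthogonal system $\{\tb p_k,\tb e_k\}_k$. So $P$ is a projection of rank $m$. Its $j$th diagonal block is $Q_j$, as required.

\emph{The loss.} All entries of $P$ have modulus at most $\alpha$. So the diagonal blocks contribute at most
\[
\alpha\sum_jN_j^2=N+\alpha m\tau(1-\tau)\le N+d
\]
to $\sum_{i,j}|P_{ij}|$. Let $u_k$ be $\sqrt\tau$, $\sqrt{D\tau}$, or $2$, according as $k$ has level $0$, $1$, or $2$. Put $U_j=\sum_{k\to j}u_k$.

Let $\ell$ and $\ell'$ be the $\ell_1$-norms of $\tb y_j$ inside and outside block $j$. The entries of $\tb y_j\tb y_j^T$ outside the diagonal blocks have total modulus at most $2\ell\ell'+\ell'^2$. If $\eta=-1$, then $\ell\le\sqrt\alpha\,r$ and $\ell'\le\sqrt{2\alpha}\,U_j$, where $\alpha r\le1+\tau$ and $2\alpha\le1$. If $\eta=1$, then $\ell\le\sqrt2$ and $\ell'\le\sum_{k\to j}\sqrt{\alpha N_k\theta_k}\le U_j$. In both cases,
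\[
L\le d+2\sqrt2(1+\tau)\sum_jU_j+\sum_jU_j^2 .
\]
There are at most $m/D$ nodes of level $1$, and they have $U_j\le D\sqrt\tau$. There are at most $m/D^2$ nodes of level $2$. These nodes and the root have $U_j\le4$. Therefore
\[
\sum_jU_j\le m\sqrt\tau+m\sqrt{\tau/D}+\frac{2m}{D^2},\qquad
\sum_jU_j^2\le mD\tau+16\Big(\frac m{D^2}+1\Big).
\]
Since $\frac12\tau^{-1/3}\le D\le\tau^{-1/3}$ and $1\le d=m\tau$, we get $L\le2\sqrt2\,m\sqrt\tau+O(m\tau^{2/3})$.
\end{proof}

\textit{Remark 2:} The split of a pair of coordinates into a sum and a difference is the basic step of Spectral Tetris \cite{ST}, which arranges these steps along a path. For $N=rm+1$, that algorithm produces disjoint pairs of columns with $\gamma=1-j/m$ for $j=1,\dots,m-1$. By Lemma \ref{lem:loss}, its loss is at least $(m^2-1)/(3N)$. For fixed $r$, this is larger than the loss in Theorem \ref{thm:upper} by a factor of order $\sqrt m$. The tree does better because, for small $\tau$, almost every node is a leaf and passes on only its own surplus $\tau$.

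\subsection{A Lower Bound for Every Redundancy}

Define
\[
q_i=\sum_j\gamma_{ij}^2,\qquad R_i=\sum_j\gamma_{ij}\sigma_{ij},\qquad\Delta=\sum_i|a_i-\alpha| .
\]
Tightness gives
\begin{equation}\label{eq:q}
q_i-\rho=\rho\sum_j\gamma_{ij}^2(\alpha-a_j).
\end{equation}
Let $t_i$ be the distance from $q_i$ to the nearest integer. A sum of independent Bernoulli variables with means $\gamma_{ij}^2$ is integer-valued and has mean $q_i$. Its variance is therefore at least $t_i(1-t_i)$, and so
\begin{equation}\label{eq:int}
R_i^2\ge\sum_j\gamma_{ij}^2\sigma_{ij}^2\ge t_i(1-t_i).
\end{equation}

Lemma \ref{lem:loss} involves $g(\gamma)$, which is much smaller than $\gamma\sqrt{1-\gamma^2}$ near $\gamma=1$. The next lemma shows that, in a tight frame, the two are comparable on average.

\begin{lem}\label{lem:three}
Every tight frame satisfies $\sum_{i,j}a_ia_j\gamma_{ij}\sigma_{ij}\le4\sum_{i,j}a_ia_j\,g(\gamma_{ij})$.
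\end{lem}

\noindent{\em Proof.} See Appendix B.

\medskip
We also need to know that a frame of small loss is nearly uniform.

\begin{lem}\label{lem:norms}
If $m\ge3$ and $L\le m$, then $q_i\le2\rho$ for all $i$, and $\Delta\le36L/N$.
\end{lem}

\noindent{\em Proof.} See Appendix C.

\medskip
If $m\ge3$ and $L\le m/72$, then $\Delta\le\alpha/2$, so $\alpha/2\le a_i\le3\alpha/2$ for all $i$. Lemmas \ref{lem:loss} and \ref{lem:three} then give $\frac{\alpha^2}4\sum_iR_i\le6\alpha L$, that is,
\begin{equation}\label{eq:R}
\sum_iR_i\le24\rho L .
\end{equation}

\begin{thm}\label{thm:lower}
For all $N\ge2m$, we have $\Lu\ge\frac14\sqrt{d(m-d)}$ and $L^*\ge\frac1{200}\sqrt{md}$.
\end{thm}

\begin{proof}
For a uniform frame, $q_i=\rho$ and $t_i=\tau$. By \eqref{eq:int} and Lemmas \ref{lem:loss} and \ref{lem:three},
\[
\alpha^2N\sqrt{\tau(1-\tau)}\le\alpha^2\sum_iR_i\le4\alpha L .
\]
This is the first claim.

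For the second claim, Theorem \ref{thm:planeall} covers $m=2$, and there is nothing to prove if $L>m/72$. So assume $m\ge3$ and $L\le m/72$. By \eqref{eq:q} and Lemma \ref{lem:norms},
\[
\sum_i|q_i-\rho|\le\rho\sum_jq_j|a_j-\alpha|\le2\rho^2\Delta\le\frac{72\rho L}m .
\]
By \eqref{eq:int}, $\tau\le t_i+|q_i-\rho|\le2R_i^2+|q_i-\rho|$. Hence each $i$ satisfies $R_i\ge\sqrt\tau/2$ or $|q_i-\rho|\ge\tau/2$. Counting the indices of each kind, and using \eqref{eq:R} and $m\sqrt\tau\ge1$, we get
\[
N\le\frac{48\rho L}{\sqrt\tau}+\frac{144\rho L}{m\tau}\le\frac{192\rho L}{\sqrt\tau}.
\]
Therefore $L\ge m\sqrt\tau/192$.
\end{proof}

\subsection{The Sharp Constant}

Given a partition of $\{1,\dots,N\}$, let $P_{AB}$ be the block of the Gram matrix with rows in part $A$ and columns in part $B$. For distinct parts, define
\[
w_{AB}=\sum_{i\in A,\,j\in B}|P_{ij}|,\qquad w_A=\sum_{B\ne A}w_{AB},\qquad
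F_{AB}=\tr(P_{AA}P_{AB}P_{BA})-\tr(P_{BB}P_{BA}P_{AB}).
\]
Thus $w_{AB}=w_{BA}$ and $F_{AB}=-F_{BA}$. We regard $F_{AB}$ as a flow from $A$ to $B$. The next lemma bounds the flow along each edge and estimates the net flow out of each part.

\begin{lem}\label{lem:flow}
Let $0<\varepsilon\le1/8$ and $b=\max_ia_i$. Suppose that $a_i\ge(1-\varepsilon)b$ for all $i$, and that $\gamma_{ij}\le\varepsilon$ whenever $i$ and $j$ lie in different parts. Let $\nu_A$ be the number of eigenvalues of $P_{AA}$ that exceed $1/2$. Then
\begin{align}
|F_{AB}|&\le\frac b{2-\varepsilon}\,w_{AB}(w_{AB}+2\varepsilon w_A),\label{eq:cap}\\
\Big|\sum_{B\ne A}F_{AB}-(\nu_A-\tr P_{AA})\Big|&\le2\varepsilon b\,w_A^2,\label{eq:div}\\
|\nu_A-\tr P_{AA}|&\le2\varepsilon b\,w_A.\label{eq:round}
\end{align}
\end{lem}

\noindent{\em Proof.} See Appendix D.

\begin{thm}\label{thm:sharp}
For all $N\ge2m$, every tight frame satisfies $L\ge2\sqrt{2md}-O(m^{1/3}d^{2/3})$.
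\end{thm}

\begin{proof}
The claim is that $L\ge2\sqrt2\,m\sqrt\tau\,(1-O(\tau^{1/6}))$. Since $L\ge0$, we may assume that $\tau$ is smaller than a suitable absolute constant. We may also assume $L\le3m\sqrt\tau$. Then $m\ge1/\tau\ge3$ and $L\le m/72$. Lemma \ref{lem:norms}, \eqref{eq:q}, and \eqref{eq:R} give
\begin{equation}\label{eq:apriori}
\Delta\le108\alpha\sqrt\tau,\qquad|q_i-\rho|\le108\sqrt\tau,\qquad\sum_iR_i\le72N\sqrt\tau .
\end{equation}
Put $\varepsilon=\tau^{1/3}$. Join $i$ and $j$ when $\gamma_{ij}>\varepsilon$, and take the connected components as the parts. For small $\tau$, the bound on $\Delta$ shows that the hypotheses of Lemma \ref{lem:flow} hold. In particular, $\alpha\ge(1-\varepsilon)b$.

\emph{Almost all indices lie in parts of size $r$.} By \eqref{eq:apriori}, all but $288N\tau^{1/6}$ indices $i$ have $R_i\le\varepsilon/4$. Fix such an $i$. For each $j$,
\[
\min\{\gamma_{ij},\sigma_{ij}\}\le\sqrt2\,\gamma_{ij}\sigma_{ij}\le\varepsilon/2 .
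\]
Let $A=\{j:\sigma_{ij}\le\varepsilon/2\}$. Every other member of $A$ is joined to $i$. If $j\in A$ and $k\notin A$, then decomposing $\tb x_j$ along $\tb x_i$ and its orthogonal complement gives $\gamma_{jk}\le\gamma_{ik}+\sigma_{ij}\le\varepsilon$. So $A$ is the part containing $i$. Also,
\[
\big|q_i-|A|\big|\le\sum_j\min\{\gamma_{ij}^2,\sigma_{ij}^2\}\le R_i .
\]
Together with \eqref{eq:apriori}, this gives $\big||A|-r\big|<1$, so $|A|=r$.

Call a part $A$ \emph{regular} if $|A|=r$ and $\sum_{i\in A}|a_i-\alpha|\le\varepsilon\alpha\tau$. The second condition fails for at most $108\tau^{-5/6}\le108m\tau^{1/6}$ parts. Since $N/r\ge m(1-\tau)$, there are at least $m(1-O(\tau^{1/6}))$ regular parts. As $1-r\alpha=\eta\alpha\tau$, each of them satisfies
\begin{equation}\label{eq:surplus}
(1-\varepsilon)\alpha\tau\le\eta\,(1-\tr P_{AA})\le(1+\varepsilon)\alpha\tau .
\end{equation}

\emph{Each regular part pays for its own surplus.} Let $w_A^+$ be the sum of $w_{AB}$ over the parts $B$ with $\eta F_{AB}>0$. We claim that for every regular part,
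\begin{equation}\label{eq:pay}
(1-\varepsilon)^2\sqrt{2\tau}\le w_A^++3\sqrt\varepsilon\,w_A .
\end{equation}
This is clear if $w_A\ge1$. If $w_A<1$, then \eqref{eq:round} and \eqref{eq:surplus} force $\nu_A=1$. By \eqref{eq:surplus}, \eqref{eq:div}, and \eqref{eq:cap},
\[
(1-\varepsilon)\alpha\tau\le\sum_{B\neq A}\eta F_{AB}+2\varepsilon bw_A^2
\le\frac b{2-\varepsilon}\big((w_A^+)^2+2\varepsilon w_A^2\big)+2\varepsilon bw_A^2 .
\]
Hence $2(1-\varepsilon)^3\tau\le(w_A^+)^2+6\varepsilon w_A^2$, which implies \eqref{eq:pay}.

\emph{Summation.} Let $W=\sum_Aw_A$, the sum being over all parts. Since $F$ is antisymmetric, each unordered pair of parts is counted in at most one $w_A^+$. So $\sum_Aw_A^+\le W/2$. Summing \eqref{eq:pay} over the regular parts yields
\[
\big(\tfrac12+3\tau^{1/6}\big)W\ge m\sqrt{2\tau}\,\big(1-O(\tau^{1/6})\big).
\]
Finally, Lemma \ref{lem:loss} and $(a_i+a_j)/2\ge\sqrt{a_ia_j}$ give
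\[
L\ge\sum_{i,j}|P_{ij}|(1-\gamma_{ij})\ge(1-\varepsilon)W .
\]
This completes the proof.
\end{proof}

Theorems \ref{thm:upper}, \ref{thm:lower}, and \ref{thm:sharp} establish \eqref{eq:main1} and \eqref{eq:main2}.

\section{Conclusions}

For $N\ge2m$, we have shown that the minimum sum-coherence exceeds $(N-m)/2$ by an amount of order $\sqrt{md}$. By \eqref{eq:JS}, the best average SNR for $2$-sparse signals falls short of $(m-1)/(N-1)$ by an amount of order $\sqrt{md}/N^2$. When $d/m\to0$, the tree construction attains the sharp constant, and neither complex entries nor unequal norms improve it. In the real plane, we have found the exact optima, and there unequal norms do help for odd $N\ge5$. For $m\ge3$ and $d\geq1$ we have not determined the exact minimum, and when $d/m$ stays away from zero our bounds on the loss agree only up to a constant factor.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:anti}.}

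Suppose that a minimizer has no antipodal pair. Then
\[
H=\sum_{i<j}2\,\big|\cos\big((\phi_i-\phi_j)/2\big)\big|
\]
is smooth near it. Write $z\cdot z'=\re(z\bar z')$. Rotate the list so that $\beta=\sum_jz_j^2$ is real and nonnegative. The vectors $(1)_j$, $(\re z_j)_j$, and $(\im z_j)_j$ in $\mathbb R^N$ are then orthogonal, with squared norms $N$, $(N+\beta)/2$, and $(N-\beta)/2$. By Lemma \ref{lem:odd}, $(N+\beta)/2\le\sum_j|\re z_j|\le N-1$, so
\begin{equation}\label{eq:beta}
\beta\le N-2 .
\end{equation}
In particular, the three vectors are nonzero and the constraint $\sum_jz_j=0$ is regular. Let $\zeta\in\mathbb C$ be its Lagrange multiplier.

\emph{First-order condition.} The gradient $G$ of $H$ has entries $G_j=\zeta\cdot(\ii z_j)$. Hence $\|G\|^2\ge|\zeta|^2(N-\beta)/2$. On the other hand, differentiating $H$ in the direction $G$ gives
\[
\|G\|^2\le\sum_{i<j}\frac{|z_i-z_j|}2\,|G_i-G_j|\le\frac N2\sqrt N\,\|G\| .
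\]
Here we used the Cauchy--Schwarz inequality, $\sum_{i<j}|z_i-z_j|^2=N^2$, and $\sum_{i<j}(G_i-G_j)^2\le N\|G\|^2$. Therefore
\begin{equation}\label{eq:zeta}
|\zeta|^2\le\frac{N^3}{2(N-\beta)} .
\end{equation}

\emph{Second-order condition.} Let $V$ be the orthogonal complement of the three vectors above. It has dimension $N-3$ and is tangent to the constraint. For nonzero $\xi\in V$, the Hessian of $H-\zeta\cdot\sum_jz_j$ is nonnegative at $\xi$, so
\[
\sum_j(\zeta\cdot z_j)\xi_j^2\ge\frac14\sum_{i<j}|z_i+z_j|(\xi_i-\xi_j)^2
>\frac14\sum_{i<j}(1+z_i\cdot z_j)(\xi_i-\xi_j)^2=\frac N4\|\xi\|^2 .
\]
The middle step uses $|z_i+z_j|\ge\frac12|z_i+z_j|^2$. It is strict because neither $z$ nor $\xi$ is constant, so some pair has both $z_i\ne z_j$ and $\xi_i\ne\xi_j$, and this pair has $0<|z_i+z_j|<2$.

Let $\Pi$ be the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$ gives
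\begin{equation}\label{eq:trace}
\zeta\cdot\sum_j\Pi_{jj}z_j>\frac{N(N-3)}4 .
\end{equation}
The diagonal entries of $\Pi$ are
\[
\Pi_{jj}=1-\frac1N-\frac{2(\re z_j)^2}{N+\beta}-\frac{2(\im z_j)^2}{N-\beta}
=1-\frac1N-\frac{2N-2\beta\re z_j^2}{N^2-\beta^2}.
\]
Since the list is balanced, $\sum_j\Pi_{jj}z_j=\frac{\beta}{N^2-\beta^2}\sum_jz_j^3$. Moreover,
\begin{equation}\label{eq:cubes}
\Big|\sum_jz_j^3\Big|=\Big|\sum_jz_j\Big(z_j-\frac\beta N\bar z_j\Big)^2\Big|
\le\sum_j\Big|z_j-\frac\beta N\bar z_j\Big|^2=\frac{N^2-\beta^2}N .
\end{equation}
Thus \eqref{eq:trace} implies $|\zeta|\beta/N>N(N-3)/4$. Combining this with \eqref{eq:zeta}, we obtain
\begin{equation}\label{eq:final}
N(N-3)^2(N-\beta)<8\beta^2 .
\end{equation}

\emph{Contradiction.} By \eqref{eq:beta}, inequality \eqref{eq:final} implies $N(N-3)^2<4(N-2)^2$. This is false for $N\ge7$.

For $N=5$, inequality \eqref{eq:final} says that $\beta>5/2$. Let $e_k$ be the elementary symmetric functions of the $z_j$. Since $e_1=0$, Newton's identities give $\beta=-2e_2$ and $\sum_jz_j^3=3e_3$. Since $|z_j|=1$, we have $e_3=e_5\bar e_2$. So $|\sum_jz_j^3|=3\beta/2$, and \eqref{eq:cubes} becomes $3\beta/2\le5-\beta^2/5$. This gives $\beta\le5/2$, a contradiction.\hfill$\Box$

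\subsection*{B. Proof of Lemma \ref{lem:three}.}

For a unit vector $\tb x$, let
\[
h(\tb x)=\sum_ka_k\,g(|\langle\tb x,\tb x_k\rangle|)=\sum_ka_k|\langle\tb x,\tb x_k\rangle|-1\ge0 .
\]
We claim that any unit vectors $\tb x,\tb y$ with $\gamma=|\langle\tb x,\tb y\rangle|$ satisfy
\begin{equation}\label{eq:pair}
\sqrt{1-\gamma^2}\le2(1-\gamma)+\gamma\,\big(h(\tb x)+h(\tb y)\big).
\end{equation}
We may assume that $\langle\tb x,\tb y\rangle=\gamma=\cos2\omega$, with $0<\omega\le\pi/4$. Put $c=\cos\omega$ and $s=\sin\omega$. The vectors $\tb u_+=(\tb x+\tb y)/(2c)$ and $\tb u_-=(\tb x-\tb y)/(2s)$ are orthonormal.

For $X,Y\ge0$ with $X^2+Y^2\le1$, we have
\begin{equation}\label{eq:XY}
\max\{cX,sY\}\ge cX^2+s(1-s)Y^2 .
\end{equation}
Indeed, by scaling it suffices to take $X^2+Y^2=1$. As a function of $Y^2$, the right side is affine, and the left side is concave on each of $[0,c^2]$ and $[c^2,1]$. At the points $0$, $c^2$, and $1$, the inequality reads $c\ge c$, $cs\ge cs\,(s+c(1-s))$, and $s\ge s(1-s)$. All three are true.

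With $X_k=|\langle\tb u_+,\tb x_k\rangle|$ and $Y_k=|\langle\tb u_-,\tb x_k\rangle|$, the triangle inequality gives
\[
|\langle\tb x,\tb x_k\rangle|+|\langle\tb y,\tb x_k\rangle|\ge2\max\{cX_k,sY_k\}.
\]
Apply \eqref{eq:XY}, multiply by $a_k$, and sum. Since $\sum_ka_kX_k^2=\sum_ka_kY_k^2=1$ and $1-c=s^2/(1+c)\le\frac35s^2$, we get
\[
h(\tb x)+h(\tb y)\ge2(c+s-s^2-1)\ge2s-\tfrac{16}5s^2 .
\]
As $\gamma=1-2s^2\geq0$, the right side of \eqref{eq:pair} is at least
\[
4s^2+(1-2s^2)\big(2s-\tfrac{16}5s^2\big)=2s+\tfrac45s^2(1-5s+8s^2)\ge2s\ge\sqrt{1-\gamma^2}.
\]
This proves \eqref{eq:pair}.

Now apply \eqref{eq:pair} to $\tb x_i$ and $\tb x_j$, multiply by $a_ia_j\gamma_{ij}$, and sum. Let $\Gamma=\sum_{i,j}a_ia_jg(\gamma_{ij})=\sum_ia_ih(\tb x_i)$. Then
\[
\sum_{i,j}a_ia_j\gamma_{ij}\sigma_{ij}\le2\Gamma+2\sum_ia_ih(\tb x_i)\sum_ja_j\gamma_{ij}^2=4\Gamma .
\]
\hfill$\Box$

\subsection*{C. Proof of Lemma \ref{lem:norms}.}

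Let $M=\sum_{i,j}|a_i-a_j|$. The triangle inequality gives $N\Delta\le M$. Also, $M\le2\sum_{i<j}f_{ij}\le2N$, since $L\le m$. So $\Delta\le2$. The positive terms $\alpha-a_j$ sum to $\Delta/2$, so \eqref{eq:q} gives $q_i\le\rho(1+\Delta/2)\le2\rho$. Since $m\ge3$, it follows that
\[
\sum_k(1-\gamma_{ik})\ge\frac{N-q_i}2\ge\frac N6\qquad\text{for every }i .
\]
The largest eigenvalue of $\tb x_i\tb x_i^H+\tb x_k\tb x_k^H$ is $1+\gamma_{ik}$. Hence $1-\gamma_{ik}\le\sigma_{ij}^2+\sigma_{kj}^2$ for all $j$. We also have $1-\gamma_{ik}\le\sigma_{ik}^2$ and
\[
|a_i-a_j|\le\min\{|a_i-a_j|,|a_k-a_j|\}+|a_i-a_k| .
\]
Combining these three inequalities gives
\[
(1-\gamma_{ik})|a_i-a_j|\le\sigma_{ij}^2|a_i-a_j|+\sigma_{kj}^2|a_k-a_j|+\sigma_{ik}^2|a_i-a_k| .
\]
Sum over all $i,j,k$ and apply Lemma \ref{lem:loss}. We get $NM/6\le6NL$, so $N\Delta\le M\le36L$.\hfill$\Box$

\subsection*{D. Proof of Lemma \ref{lem:flow}.}

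All entries of $P$ have modulus at most $b\le1$, and those between different parts have modulus at most $\varepsilon b$. In block form, $P^2=P$ says that
\begin{equation}\label{eq:blocks}
P_{AA}-P_{AA}^2=\sum_{E\ne A}P_{AE}P_{EA},\qquad
P_{AB}=P_{AA}P_{AB}+P_{AB}P_{BB}+\sum_{E\ne A,B}P_{AE}P_{EB},
\end{equation}
where $A\ne B$ and $E$ runs over the parts.

\emph{Proof of \eqref{eq:cap}.} Let $Z=P_{AA}P_{AB}$ and $Y=ZP_{BB}$. Multiplying the second identity in \eqref{eq:blocks} on the left by $P_{AA}$, and using the first, gives
\[
Y=\sum_{E\ne A}P_{AE}P_{EA}P_{AB}-\sum_{E\ne A,B}P_{AA}P_{AE}P_{EB}.
\]
In each product, bound the outer factors entrywise and sum the moduli of the entries of the middle factor. This gives $|Y_{ij}|\le(\varepsilon^2+\varepsilon)b^2w_A$. Exchanging $A$ and $B$ replaces $Y$ by $Y^H$. Hence, with $w=\min\{w_A,w_B\}$,
\[
|Y_{ij}|\le2\varepsilon b^2w .
\]
Let $z$ be row $i$ of $Z$, so that $\|z\|_1\le bw_{AB}$. For $j\in B$, we have $Y_{ij}=a_jz_j+\sum_{k\in B\setminus\{j\}}z_kP_{kj}$. Therefore
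\[
(1-\varepsilon)b|z_j|\le b\,(\|z\|_1-|z_j|)+2\varepsilon b^2w,
\qquad\text{so}\qquad
|z_j|\le\frac b{2-\varepsilon}(w_{AB}+2\varepsilon w).
\]
It follows that
\[
0\le\tr(P_{AA}P_{AB}P_{BA})=\tr(ZP_{BA})\le\frac b{2-\varepsilon}\,w_{AB}(w_{AB}+2\varepsilon w).
\]
The same bounds hold with $A$ and $B$ exchanged, and \eqref{eq:cap} follows.

\emph{Proof of \eqref{eq:round}.} Let $\lambda$ run over the eigenvalues of $P_{AA}$, which lie in $[0,1]$. Put $[\lambda]=1$ if $\lambda>1/2$, and $[\lambda]=0$ otherwise. By \eqref{eq:blocks},
\begin{equation}\label{eq:var}
\sum_\lambda\lambda(1-\lambda)=\sum_{i\in A,\,j\notin A}|P_{ij}|^2\le\varepsilon bw_A .
\end{equation}
Now use $\nu_A-\tr P_{AA}=\sum_\lambda([\lambda]-\lambda)$ and $|[\lambda]-\lambda|\le2\lambda(1-\lambda)$.

\emph{Proof of \eqref{eq:div}.} Let $A'$ be the complement of $A$. By \eqref{eq:blocks},
\[
\sum_{B\ne A}\tr(P_{AA}P_{AB}P_{BA})=\sum_\lambda\lambda^2(1-\lambda).
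\]
Next, $P^2=P$ gives $P_{AA'}P_{A'A'}=(\I-P_{AA})P_{AA'}$. Hence
\[
\sum_\lambda\lambda(1-\lambda)^2=\tr(P_{AA'}P_{A'A'}P_{A'A})=\sum_{B\ne A}\tr(P_{BB}P_{BA}P_{AB})+\Omega,
\]
where $\Omega$ is the sum of $\tr(P_{AB}P_{BE}P_{EA})$ over ordered pairs of distinct parts $B,E\ne A$. It satisfies
\[
|\Omega|\le\varepsilon b\sum_{i\in A}\Big(\sum_{j\notin A}|P_{ij}|\Big)^2\le\varepsilon bw_A^2 .
\]
Subtracting the two identities gives
\[
\sum_{B\ne A}F_{AB}=\sum_\lambda\varphi(\lambda)+\Omega,\qquad\varphi(\lambda)=\lambda(1-\lambda)(2\lambda-1).
\]
For $0\le\lambda\le1/2$, we have $0\le\varphi(\lambda)+\lambda=\lambda^2(3-2\lambda)\le8\lambda^2(1-\lambda)^2$. Since $\varphi(1-\lambda)=-\varphi(\lambda)$, it follows that
\[
|\varphi(\lambda)-([\lambda]-\lambda)|\le8\lambda^2(1-\lambda)^2\qquad\text{on }[0,1].
\]
By \eqref{eq:var}, these errors sum to at most $8\varepsilon^2b^2w_A^2\le\varepsilon bw_A^2$. Together with the bound on $\Omega$, this proves \eqref{eq:div}.\hfill$\Box$

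\end{document}
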